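# TRIMMED AGGREGATION IS MINIMAX OPTIMAL AMONG LEARNABLE WEIGHTS IN FEDERATED MARL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-i.i.d. convergence theorem for federated multi-agent reinforcement learning with learnable aggregation (Zhang et al., 2024) never certifies a squared gradient norm below $4\kappa^2/(5\beta^2)$, where $\beta,\kappa$ are the dissimilarity constants. Below this scale, we determine up to absolute constants the smallest worst-case error of any rule that learns nonnegative weights from the uploaded updates. The formula covers every profile of local step counts, every learning rate, every cap on the weights, and both additive and relative gradient noise. It is attained by discarding the slowest and the fastest agents and normalizing the others. The usual normalized weights can be worse by an unbounded factor.

## 1 FEDERATED MARL WITH LEARNABLE AGGREGATION

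Convergence bounds for federated multi-agent reinforcement learning (FMARL) exist for periodic averaging (Xu et al., 2023) and for learnable aggregation (Zhang et al., 2024). They leave open how accurate a server that learns its weights can be. In this section we formulate that question and state the answer.

There are $n\ge2$ agents with local objectives $F_i$, and the global objective is $F=\frac1n\sum_iF_i$. Training starts at $\bar\theta^0=0$. In round $k$, agent $i$ makes $\tau_i^k\ge1$ local updates with learning rate $\eta>0$ and uploads the sum of its stochastic gradients:

$$\theta_i^{k,0}=\bar\theta^k,\qquad \theta_i^{k,j+1}=\theta_i^{k,j}-\eta g_i(\theta_i^{k,j}),\qquad X_i^k=\sum_{j=0}^{\tau_i^k-1}g_i(\theta_i^{k,j}).\tag{1}$$

The server then sets

$$\bar\theta^{k+1}=\bar\theta^k-\eta\sum_{i=1}^nw_i^kX_i^k,\qquad 0\le w_i^k\le W.\tag{2}$$

Zhang et al. (2024) take $W=1$, and we allow any $W\in(0,\infty]$. We use their assumptions in the following form, with $L,\Delta,\kappa>0$, $\mu,\sigma\ge0$ and $\beta\ge1$.

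**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(\bar\theta^0)-\inf F\le\Delta$.

**Assumption 2.** Each call to $g_i$ uses a fresh independent sample, $\mathbb Eg_i(\theta)=\nabla F_i(\theta)$, and $\mathbb E\|g_i(\theta)-\nabla F_i(\theta)\|^2\le\mu\|\nabla F_i(\theta)\|^2+\sigma^2$.

**Assumption 3.** $\frac1n\sum_i\|\nabla F_i(\theta)\|^2\le\beta^2\|\nabla F(\theta)\|^2+\kappa^2$ for all $\theta$.

The error of a run is

$$\mathcal E=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\bar\theta^k)\|^2 .$$

An *aggregation rule* computes $w^k$ measurably from all uploads so far, including those of round $k$, and from an independent random seed. It may know all the constants above. Fix a profile $\tau_i^k=\tau_i$, ordered so that $\tau_1\le\dots\le\tau_n$. Let $\mathcal E^*$ be the infimum over rules of the supremum of $\mathcal E$ over all problems, of any dimension, that satisfy Assumptions 1–3.

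For an integer $0\le m<n/2$, the set $S_m=\{m+1,\dots,n-m\}$ omits the $m$ slowest and the $m$ fastest agents. Define

$$V_m=\frac{\sigma^2}{n^2}\sum_{i\in S_m}\frac1{\tau_i}+\frac{\mu\kappa^2}{n\tau_{m+1}},$$

$$D_m^2=\frac{\kappa^2}n\sum_{i\in S_m}\Big(\tau_i-1+\sqrt{\mu(\tau_i-1)}\Big)^2+\sigma^2\Big(\frac1n\sum_{i\in S_m}\sqrt{\tau_i-1}\Big)^2,$$

$$R=\min_{0\le m<n/2}\left\{\frac{2m\kappa^2}n+\eta^2L^2D_m^2+\frac{L\Delta}K+\frac{\Delta}{\eta Wn\tau_{m+1}K}+\sqrt{\frac{L\Delta V_m}K}\right\}.\tag{3}$$

Our main result, Theorem 2, is that

$$\mathcal E^*\asymp\min\{R,L\Delta\}\qquad\text{whenever } R\le\frac{\kappa^2}{320\beta^2},$$

where $\asymp$ hides only absolute constants. On the way, Theorem 1 bounds the error of arbitrary learned weights with time-varying $\tau_i^k$. Section 5 compares both results with earlier bounds.

## 2 PROOF PRELIMINARIES

This section fixes notation and proves six lemmas. Lemmas 1 and 2 serve the upper bounds, and Lemmas 3–6 build the hard problems.

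We drop the round index when only one round is involved. Put $Y_i=\sum_{j<\tau_i}\nabla F_i(\theta_i^j)$ and

$$a_i=\eta L\Big(\tau_i-1+\sqrt{\mu(\tau_i-1)}\Big),\qquad d_i=\eta L\sigma\sqrt{\tau_i-1},$$

so that

$$\eta^2L^2D_m^2=\frac{\kappa^2}n\sum_{i\in S_m}a_i^2+\Big(\frac1n\sum_{i\in S_m}d_i\Big)^2.\tag{4}$$

For a probability vector $p$ and a nonnegative vector $q$, let

$$\chi^2=n\sum_i\Big(p_i-\frac1n\Big)^2,\quad \alpha=n\sum_ip_i^2a_i^2,\quad \delta=\sum_ip_id_i,\quad v=\sum_i\frac{q_i^2}{\tau_i},\quad \nu=n\max_i\frac{q_i^2}{\tau_i}.\tag{5}$$

In Lemmas 1 and 2, expectations are conditional on the start of the round. We write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$, $u_i=\|\nabla F_i(\bar\theta)\|$ and $U^2=\frac1n\sum_iu_i^2$.

The first lemma controls one agent in terms of its own step count.

**Lemma 1.** Under Assumptions 1 and 2, if $a_i\le\frac12$, then

$$\|Y_i/\tau_i-\nabla F_i(\bar\theta)\|_{L^2}\le2(a_iu_i+d_i),\qquad \mathbb E\|X_i-Y_i\|^2\le\tau_i(8\mu u_i^2+3\sigma^2).$$

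*Proof.* Let $e=\max_{j<\tau_i}\|\nabla F_i(\theta_i^j)-\nabla F_i(\bar\theta)\|_{L^2}$, which is finite by induction on $j$. The gradient noises are martingale differences, so for $j\le\tau_i-1$,

$$\|\theta_i^j-\bar\theta\|_{L^2}\le\eta j(u_i+e)+\eta\sqrt{j\big(\mu(u_i+e)^2+\sigma^2\big)} .$$

Smoothness gives $e\le a_i(u_i+e)+d_i$. Hence $e\le2(a_iu_i+d_i)$, which implies the first claim.

We also have $u_i+e\le2u_i+2d_i$ and $\mu d_i^2\le a_i^2\sigma^2\le\sigma^2/4$. Therefore

$$\mathbb E\|X_i-Y_i\|^2\le\tau_i\big(\mu(u_i+e)^2+\sigma^2\big)\le\tau_i(8\mu u_i^2+3\sigma^2).\qquad\square$$

**Lemma 2.** Under Assumptions 1 and 2, suppose that $a_i\le\frac12$ whenever $p_i+q_i>0$. Then $N=\sum_iq_i(X_i-Y_i)/\tau_i$ has mean zero, $\mathbb E\|N\|^2\le8\mu\nu U^2+3v\sigma^2$, and

$$\Big\|\sum_i\frac{p_iY_i}{\tau_i}-\nabla F(\bar\theta)\Big\|_{L^2}\le\chi\sqrt{U^2-\|\nabla F(\bar\theta)\|^2}+2\sqrt\alpha\,U+2\delta .$$

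*Proof.* The vectors $X_i-Y_i$ are independent and centered, so the claims on $N$ follow from Lemma 1. The vector in the last claim equals

$$\sum_i\Big(p_i-\frac1n\Big)\big(\nabla F_i(\bar\theta)-\nabla F(\bar\theta)\big)+\sum_ip_i\Big(\frac{Y_i}{\tau_i}-\nabla F_i(\bar\theta)\Big).$$

Bound the first sum by Cauchy–Schwarz. For the second, use Lemma 1 and $\sum_ip_ia_iu_i\le\sqrt\alpha\,U$. $\square$

We next construct local problems that the server cannot tell apart. A *$(z,b)$-twin* for agent $i$ is a pair $H^0,H^1$ of $(L/4)$-smooth functions of $(y,y')\in\mathbb R^2$, with oracles satisfying Assumption 2, such that:

1. from every starting point, $X_i$ has the same law under $H^0$ and $H^1$;
2. $\|\nabla H^0\|\le z+b$ and $\|\nabla H^1\|\le z+b$ everywhere;
3. $H^1-H^0$ depends only on $y$, and its derivative $r$ satisfies $|r|\le b$ and $r(0)\ge b/256$.

For $b=0$, two zero functions form a twin. Both functions may be translated together, so it suffices to verify $r\ge b/256$ at some point.

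**Lemma 3.** Let $z\ge0$ and $b>0$. Agent $i$ has a $(z,b)$-twin in each of the following cases.

(a) $\tau_i\ge2$ and $b\le z\min\{1,\eta L\tau_i\}/51$.

(b) For some integer $t$ with $2\le t\le\tau_i$ and $\eta Lt\le2$, we have $b\le\eta L\sqrt{t(\sigma^2+\mu z^2)}/20$.

*Proof.* (a) Both oracles are exact. Write $\tau=\tau_i$ and set

$$\omega=\frac{2\pi}{\eta z\tau},\qquad \varrho=\frac{\pi b}{z\tau\sin(\pi/\tau)}\le\frac{\pi b}{2z}\le\frac12,\qquad h(x)=x+\frac\varrho\omega\cos\omega x .$$

Then $h$ is a bijection of $\mathbb R$ with $h'\ge\frac12$. Let $H^0=zy$, and define $H^1$ as a function of $y$ by

$$(H^1)'(h(x))=\frac{h(x)-h(x-\eta z)}\eta=z-b\sin\Big(\omega x-\frac\pi\tau\Big).$$

We have $|(H^1)''|\le2b\omega\le4\pi L/51\le L/4$, and $r$ has range $[-b,b]$.

A gradient step on $H^1$ maps $h(x)$ to $h(x-\eta z)$. After $\tau$ steps the iterate is $h(x-\eta z\tau)=h(x)-\eta z\tau$. Both functions therefore always upload $(\tau z,0)$.

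(b) We use two Markov chains that are absorbed with the same probabilities but at different speeds. Put $\lambda=\eta Lt/32\le1/16$, $\ell=8b/L$ and $h(x)=xe^{-\lambda(1-x)^2}$. On $[0,1]$, $h$ increases from $0$ to $1$.

For $c\in\{1/t,2/t\}$, define a chain as follows. From $x\in(0,1)$ it moves to $x^+=\min\{x+c,1\}$ with probability $h(x)/h(x^+)$, and otherwise to $0$. From $x\notin(0,1)$ it does not move.

Started at $x\in(0,1)$, the chain is in $\{0,1\}$ after $t$ steps. The transition probabilities telescope, so it ends at $1$ with probability $h(x)$. Its law after $\tau_i\ge t$ steps thus does not depend on $c$.

The expected one-step decrease is zero outside $(0,1)$. On $[0,1]$ it equals

$$m_c(x)=x\big(1-e^{-\lambda\psi_c(x)}\big),\qquad \psi_c(x)=(1-x)^2-(1-x-c)_+^2 .$$

Since $0\le\psi_c\le2c$, $|\psi_c'|\le2c$ and $\psi_c(1)=0$, the function $m_c$ is $4\lambda c$-Lipschitz on $\mathbb R$, with $0\le m_c\le2\lambda c$. The one-step variance is

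$$xe^{-\lambda\psi_c}\big(x^+-xe^{-\lambda\psi_c}\big)\le c+2\lambda c\le6/t .$$

At $(y,y')$, let the oracle draw one transition $x\to\tilde x$ from $x=y/\ell$ and return $(\ell(x-\tilde x)/\eta,\ z)$. Then $y/\ell$ follows the chain during local training. The oracle is unbiased for the gradient of

$$zy'+\frac\ell\eta\int_0^ym_c(s/\ell)\,ds.$$

Call this function $H^0$ for $c=1/t$ and $H^1$ for $c=2/t$.

Both have smoothness constant at most $8\lambda/(\eta t)=L/4$. Their $y$-derivatives lie in $[0,4\lambda\ell/(\eta t)]=[0,b]$. The oracle variance is at most $384b^2/(\eta^2L^2t)\le\sigma^2+\mu z^2$, and the gradient norms are at least $z$, so Assumption 2 holds.

Finally, with $s=\frac34-\frac1t\ge\frac14$,

$$\psi_{2/t}(\tfrac14)-\psi_{1/t}(\tfrac14)=s^2-\big(s-\tfrac1t\big)_+^2\ge\frac1{8t}.$$

As $e^{-\lambda\psi_c}\ge\frac12$, we get $r(\ell/4)\ge\frac\ell{4\eta}\cdot\frac\lambda2\cdot\frac1{8t}=b/256$. $\square$

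The errors hidden by different agents add up, even when their twins have very different scales.

**Lemma 4.** Suppose each agent $i$ has a $(z_i,b_i)$-twin, with $b_1\le\dots\le b_n$. Put $B=\frac1n\sum_ib_i$ and $Q^2=\frac1n\sum_i(z_i+b_i)^2$. If $Q\le\kappa/4$ and $6B^2\le L\Delta$, then $\mathcal E^*\ge B^2/(2\cdot10^7)$.

*Proof.* Let $n_0=\lfloor n/2\rfloor\ge n/3$ and $\bar b=\frac1n\sum_{i>n_0}b_i\in[B/2,B]$. Let $\Psi(0)=0$, and let $\Psi'(y)$ be $Ly/6$ clipped to $[-\bar b,\bar b]$.

In problem $s\in\{0,1\}$, each agent $i>n_0$ holds $H_i^s$. In both problems, each agent $i\le n_0$ has exact gradients of

$$\frac n{n_0}\Psi-\frac1{n_0}\sum_{j>n_0}H_j^0 .$$

This function has smoothness constant at most $3L/6+2L/4=L$ and gradient norm at most $2Qn/n_0$. Hence $\frac1n\sum_i\|\nabla F_i\|^2\le13Q^2\le\kappa^2$ in both problems.

The global objectives depend only on $y$. Their derivatives are $\Psi'$ and $\Psi'+r$, where $r$ is $(L/2)$-Lipschitz, $|r|\le\bar b$, and $r_0=r(0)\ge\bar b/256$. Both objectives are nonincreasing for $y\le-6\bar b/L$ and nondecreasing for $y\ge6\bar b/L$. Since $\Psi\ge0$, their initial gaps are at most $6\bar b^2/L\le\Delta$. So both problems are admissible.

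If $|y|\ge r_0/L$, then $|\Psi'(y)|\ge r_0/6$. Otherwise $r(y)\ge r_0/2$. In either case,

$$\Psi'(y)^2+\big(\Psi'(y)+r(y)\big)^2\ge r_0^2/36 .$$

By property 1 and induction on the round, the server iterates of any rule have the same law in both problems. One of the two errors is therefore at least $r_0^2/72\ge B^2/(2\cdot10^7)$. $\square$

The remaining construction shows that slow agents limit the statistical rate. They cannot simply be given the whole hard function, because rescaling it to compensate for their small number would violate Assumption 1. Instead, we make progress depend on a *linear* term that they hold.

Let $\phi(x)=\sin x$ for $|x|\le\pi/2$ and $\phi(x)=\operatorname{sign}x$ otherwise, so that $\phi'=\sqrt{1-\phi^2}$. For $x\in\mathbb R^T$, put $\phi_t=\phi(x_t)$ for $1\le t\le T$, $\phi_t=1$ for $t\le0$, and $\phi_t=0$ for $t>T$. Let $\Lambda(s)=(1-|s|)_+$ and $\Gamma(s)=\cos^2(\pi s/4)\mathbf 1_{\{|s|<2\}}$. Define

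$$M(x,y)=\int_0^y\Big(1-2\sum_{t\in\mathbb Z}\phi_t^2\Lambda(s-t)\Big)ds,\qquad P(x,y)=\frac1{16}\sum_{t=1}^T\phi_{t-1}\phi_t\Gamma(y-t),$$

and $f_\omega=M-\omega P$ for $\omega\in[0,2]$.

**Lemma 5.**

(i) $f_\omega$ is $8$-smooth, $|\partial_yf_\omega|\le\frac32$, $\|\nabla P\|\le\frac12$, and $f_1(0)-\inf f_1\le T+2$.

(ii) If $x\ge0$, then $\nabla_xf_\omega\le0$ coordinatewise.

(iii) If $x_t=\dots=x_T=0$, then $\partial_{x_s}f_\omega=0$ for $s>t$. Moreover, $\partial_{x_t}f_\omega=0$ unless $\omega>0$ and $|y-t|<2$.

(iv) If $x\ge0$ and $x_T=0$, then $\|\nabla f_1(x,y)\|\ge1/128$.

*Proof.* For $1\le t\le T$, let $I_t(y)=\int_0^y\Lambda(s-t)\,ds\in[0,1]$. Then

$$-\partial_{x_t}f_\omega=\phi'(x_t)\Big[4\phi_tI_t(y)+\frac\omega{16}\big(\phi_{t-1}\Gamma(y-t)+\phi_{t+1}\Gamma(y-t-1)\big)\Big],\tag{6}$$

which gives (ii) and (iii).

For (i), the gradients are locally Lipschitz, so it suffices to bound Hessians almost everywhere. Note that $\sum_t\Lambda(y-t)=1$. In the Hessian of $M$, the $x$-block is diagonal with entries of size at most $4$, the $yy$-entry has size at most $2$, and the mixed block has norm at most $2$. So $M$ is $6$-smooth.

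At most four summands of $P$ are active at any $y$. Since $|\Gamma'|\le1$ and $|\Gamma''|\le2$, each product $\phi_{t-1}\phi_t\Gamma$ has gradient norm at most $\sqrt3$ and Hessian norm at most $4$. So $P$ is $1$-smooth, $\|\nabla P\|\le\frac12$, and $|P|,|\partial_yP|\le\frac14$.

Also $|\partial_yM|\le1$, with $\partial_yM=-1$ for $y\le0$ and $\partial_yM=1$ for $y\ge T+1$. Hence $M\ge-(T+1)$. Together with $f_1(0)=0$, this proves (i).

For (iv), we may assume $|\partial_yf_1|<\frac14$, so that $|\partial_yM|<\frac12$. Choose an integer $t$ with $y\in[t-1,t]$. Then a convex combination of $\phi_{t-1}^2$ and $\phi_t^2$ lies in $(\frac14,\frac34)$. As $x_T=0$, this forces $1\le t\le T$.

The larger of $\phi_{t-1},\phi_t$ exceeds $\frac12$. The smaller, say $\phi_s$, has $\phi_s^2<\frac34$, so $s\ge1$ and $\phi'(x_s)>\frac12$. Since $\Gamma(y-t)\ge\frac12$, equation (6) gives $-\partial_{x_s}f_1\ge1/128$. $\square$

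**Lemma 6.** Let $0<\epsilon\le\min\{\kappa^2,L\Delta\}$, and suppose $\eta L(\tau_i-1)\le1$ for $i\le\lceil n/2\rceil$. Then $\mathcal E^*\ge2^{-23}\epsilon$ in each of the following cases.

(a) $K\le L\Delta/\epsilon$.

(b) There are $\rho_i\in[0,\kappa^2/\epsilon]$ with average $1$, and reals $\zeta_i$ with average $0$ and mean square at most $\kappa^2/2$, such that

$$K\sum_{i:\rho_i>0}\frac{\tau_i\rho_i^2}{\sigma^2+\mu\zeta_i^2}\le\frac{4L\Delta}{\epsilon^2}.\tag{7}$$

*Proof.* Put $J=L\Delta/\epsilon\ge1$, $G=\sqrt\epsilon/16$ and $T=\lfloor16J\rfloor\ge15J$. Let $\omega_i=n/\lceil n/2\rceil$ for $i\le\lceil n/2\rceil$ and $\omega_i=0$ otherwise. In case (a), take $\rho_i=1$ and $\zeta_i=0$. Write the parameter as $\theta=(\frac{8G}Lx,\frac{8G}Ly,y')\in\mathbb R^{T+2}$ and set

$$F_i(\theta)=\frac{8G^2}L\Big(f_{\omega_i}(x,y)+2(1-\rho_i)y\Big)+\zeta_iy' .$$

Then $F=\frac{8G^2}Lf_1$. Each $F_i$ is $L$-smooth, and the initial gap is at most $16G^2T/L\le\Delta$. The root mean square of $\nabla F_i-\nabla F$ is at most

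$$G/2+2G\kappa/\sqrt\epsilon+\kappa/\sqrt2<\kappa .$$

So Assumptions 1 and 3 hold.

In case (a), the oracles are exact. In case (b), an agent with $\rho_i>0$ replaces $\rho_i$ in its gradient by $\rho_i\xi/\pi_i$, where

$$\xi\sim\operatorname{Bernoulli}(\pi_i),\qquad \pi_i=\min\Big\{1,\frac{4G^2\rho_i^2}{\sigma^2+\mu\zeta_i^2}\Big\}.$$

The other agents use exact gradients. The variance is at most $\sigma^2+\mu\zeta_i^2$, so Assumption 2 holds. A call with $\xi=1$ is a *success*. By (7), the total number $s$ of successes has $\mathbb Es\le J/16$.

Order the oracle calls by round, then agent, then step. Say that a call *activates* $t$ if it is the first whose output has a nonzero $x_t$-component. Every query point lies in the span of earlier outputs. By Lemma 5(iii), coordinates are activated in increasing order, and $t$ can be activated only by an agent $i\le\lceil n/2\rceil$ at a point with $|y-t|<2$.

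In particular, queries whose $y$-values lie in one interval of length $\frac12$ activate at most five coordinates. The local step size in the coordinates $(x,y)$ is $\eta L/8$.

In case (a), all queries of the agents $i\le\lceil n/2\rceil$ in a round have $y$ within $3/16$ of the server's value. So there are at most $5K\le5J<T$ activations.

In case (b), a call that is not a success has normalized $y$-component in $[\frac12,\frac72]$. Such calls decrease $y$. For an agent $i\le\lceil n/2\rceil$, they decrease it by less than $\frac12$ in total between the first and last query of a round. We count activations in two kinds of periods.

- Consider a round with $s'\ge1$ successes. The relevant queries have their $y$-values in at most $1+s'$ intervals of length $\frac12$: one below the server's value, and one after each success. This gives at most $10s'$ activations.
- Consider a maximal run of rounds without a success. The server's $y$ does not increase, because the weights are nonnegative. If $t$ is the first coordinate activated in the run, the server's $y$ is below $t+\frac52$ in that round and for the rest of the run. Only $t,\dots,t+4$ can then be activated.

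There are at most $s+1$ such runs, so there are at most $5+15s$ activations in total. With probability at least $\frac12$ we have $s\le J/8$, and then $5+15s<T$.

In both cases, with probability at least $\frac12$ every server iterate has $x_T=0$. Every iterate has $x\ge0$ by Lemma 5(ii). Lemma 5(iv) now gives $\mathcal E\ge\frac12(G/128)^2=2^{-23}\epsilon$. $\square$

## 3 PROOF OF THEOREMS

The first theorem applies to any weights, including weights computed from the same samples as the updates they multiply.

**Theorem 1.** Let Assumptions 1–3 hold and let $0<\gamma\le1/(2L)$. For each round $k$, let the counts $\tau_i^k$, a probability vector $p^k$ and a nonnegative vector $q^k$ be determined before the round. With the quantities (5) evaluated in round $k$, suppose that $a_i^k\le\frac12$ whenever $p_i^k+q_i^k>0$, and that

$$4\chi_k^2(\beta^2-1)+16\beta^2(\alpha_k+L\gamma\mu\nu_k)\le\tfrac12 .\tag{8}$$

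Then every aggregation rule satisfies

$$\mathcal E\le\frac{4\Delta}{\gamma K}+\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[8\chi_k^2\kappa^2+32\alpha_k\kappa^2+32\delta_k^2+L\gamma\big(32\mu\nu_k\kappa^2+12v_k\sigma^2\big)+8\|Z^k\|^2\Big],\tag{9}$$

where

$$Z^k=\frac\eta\gamma\sum_iw_i^kX_i^k-\sum_i\frac{p_i^kY_i^k+q_i^k(X_i^k-Y_i^k)}{\tau_i^k}.$$

*Proof.* We may assume that the right side of (9) is finite. Condition on the start of round $k$ and abbreviate $\nabla=\nabla F(\bar\theta^k)$. Let $N$ be as in Lemma 2, and put $\Xi=\sum_ip_iY_i/\tau_i-\nabla+Z$. The update (2) reads $\bar\theta^{k+1}=\bar\theta^k-\gamma(\nabla+\Xi+N)$. By smoothness and $L\gamma\le\frac12$,

$$\begin{aligned}F(\bar\theta^{k+1})-F(\bar\theta^k)&\le-\gamma\langle\nabla,\nabla+\Xi+N\rangle+\frac\gamma2\|\nabla+\Xi\|^2+L\gamma^2\|N\|^2\\&=-\frac\gamma2\|\nabla\|^2+\frac\gamma2\|\Xi\|^2-\gamma\langle\nabla,N\rangle+L\gamma^2\|N\|^2 .\end{aligned}$$

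Lemma 2 gives $\mathbb EN=0$ and

$$\mathbb E\|\Xi\|^2\le4\chi^2(U^2-\|\nabla\|^2)+16\alpha U^2+16\delta^2+4\mathbb E\|Z\|^2 .$$

Insert this, the bound on $\mathbb E\|N\|^2$, and $U^2\le\beta^2\|\nabla\|^2+\kappa^2$. By (8),

$$\frac2\gamma\big(\mathbb EF(\bar\theta^{k+1})-F(\bar\theta^k)\big)\le-\frac12\|\nabla\|^2+4\chi^2\kappa^2+16(\alpha+L\gamma\mu\nu)\kappa^2+16\delta^2+6L\gamma v\sigma^2+4\mathbb E\|Z\|^2 .$$

Taking full expectations and summing over $k$ proves (9). $\square$

**Theorem 2.** For every profile $\tau_1\le\dots\le\tau_n$ and all values of the parameters,

$$\mathcal E^*\ge10^{-15}\min\{R,\ \kappa^2,\ L\Delta\}.\tag{10}$$

Conversely, suppose $R\le\kappa^2/(320\beta^2)$. Let $m$ attain the minimum in (3), and set

$$S=\{i\in S_m:a_i\le\tfrac12\},\qquad \gamma=\min\Big\{\frac1{2L},\ \frac{\eta Wn\tau_{m+1}}2,\ \sqrt{\frac\Delta{LKV_m}}\Big\},\qquad w_i^k=\frac{\gamma\,\mathbf 1_{\{i\in S\}}}{\eta|S|\tau_i},\tag{11}$$

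where the last entry of the minimum is $\infty$ if $V_m=0$. These weights lie in $[0,W]$ and give $\mathcal E\le456R$ on every admissible problem. In this range, therefore, $\mathcal E^*\asymp\min\{R,L\Delta\}$.

*Proof of the upper bound.* By (3) and (4),

$$\frac{n-|S|}n\le\frac{2m}n+\frac4n\sum_{i\in S_m}a_i^2\le\frac{4R}{\kappa^2}\le\frac12 .$$

So $|S|\ge n/2$, which implies $w_i^k\le W$.

Apply Theorem 1 with $p=q$ uniform on $S$. Then $Z^k=0$, and

$$\chi^2=\frac{n-|S|}{|S|}\le\frac{8R}{\kappa^2},\qquad \alpha\le\frac{4R}{\kappa^2},\qquad \delta^2\le4R,\qquad L\gamma(\mu\nu\kappa^2+v\sigma^2)\le4L\gamma V_m\le4R .$$

The left side of (8) is at most $160\beta^2R/\kappa^2\le\frac12$. Also $4\Delta/(\gamma K)\le8R$. Hence (9) gives $\mathcal E\le(8+64+128+128+128)R=456R$.

Zero weights give $\mathcal E=\|\nabla F(0)\|^2\le2L\Delta$. So $\mathcal E^*\le456\min\{R,L\Delta\}$.

*Proof of the lower bound.* Now put

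$$\epsilon=\tfrac18\min\{R,\kappa^2,L\Delta\},\qquad m=\lfloor n\epsilon/\kappa^2\rfloor .$$

Then $m+1\le n/2$ and $n/(m+1)<\kappa^2/\epsilon$. Define $\rho_i^\circ=\frac n{m+1}\mathbf 1_{\{i\le m+1\}}$, $\tilde a_i=\min\{1,a_i\}$ and $\bar a^2=\frac1n\sum_i\tilde a_i^2$. We consider six cases.

**Case 1: $\kappa^2\bar a^2\ge\epsilon$.** Take

$$z_i=\frac{\kappa\tilde a_i}{8\bar a},\qquad b_i=\frac{\sqrt\epsilon}{\kappa\bar a}\cdot\frac{z_i\tilde a_i}{102}\le\frac{z_i\tilde a_i}{102}.$$

If $\tau_i=1$, then $b_i=0$. If $\tau_i\ge2$ and $\eta L\tau_i\ge\tilde a_i/2$, Lemma 3(a) provides a twin. In the remaining case $\eta L\tau_i<\frac12$ and $\eta L\sqrt{\mu\tau_i}\ge\tilde a_i/2$, so Lemma 3(b) with $t=\tau_i$ provides one.

Here $B=\sqrt\epsilon/816$ and $Q\le\kappa/4$. Lemma 4 gives $\mathcal E^*\ge\epsilon/(2\cdot10^{13})$.

From now on, assume that Case 1 fails. Then $a_{n-m}<1$, since otherwise $\kappa^2\bar a^2\ge\kappa^2(m+1)/n>\epsilon$. It follows that

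$$\frac{\kappa^2}n\sum_{i\in S_m}a_i^2<\epsilon,\qquad \eta L(\tau_i-1)\le1\quad\text{for all } i\le n-m.\tag{12}$$

As $n-m\ge\lceil n/2\rceil$, the standing hypothesis of Lemma 6 holds.

**Case 2: $\frac1n\sum_{i\in S_m}d_i\ge\sqrt\epsilon$.** Take $z_i=0$ and $b_i=\vartheta\min\{d_i,d_{n-m}\}/20$, with $\vartheta\in(0,1]$ chosen so that $B=\sqrt\epsilon/20$. When $b_i>0$, Lemma 3(b) applies with $t=\min\{\tau_i,\tau_{n-m}\}$, by (12).

The largest $m+1$ values of $b_i$ are equal, so $b_n\le nB/(m+1)$. Hence $Q^2\le b_nB\le\kappa^2/400$. Lemma 4 gives $\mathcal E^*\ge10^{-10}\epsilon$.

**Case 3: $\Delta/(\eta Wn\tau_{m+1}K)\ge\epsilon$.** Let $G^2=\epsilon/2$. In one dimension, use exact gradients with

$$F'(y)=\min\Big\{0,\ -G+L\Big(y-\frac\Delta{2G}\Big)_+\Big\},\tag{13}$$

and $F_i(y)=F(y)+G(1-\rho_i^\circ)y$. The initial gap is $\Delta/2+G^2/(2L)\le\Delta$. The mean square of $F_i'-F'$ is at most $G^2n/(m+1)\le\kappa^2$.

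Since $F_i'\ge-G\rho_i^\circ$, the server advances by at most $\eta Wn\tau_{m+1}G$ per round. It never passes $G\Delta/\epsilon=\Delta/(2G)$, so $\mathcal E=\epsilon/2$.

**Case 4: $L\Delta/K\ge\epsilon$.** Apply Lemma 6(a).

For the last two cases, let $V^\sigma$ and $V^\mu$ denote the first and second summands of $V_m$.

**Case 5: $L\Delta V^\sigma/K\ge\epsilon^2$.** Let $t_i=\max\{\tau_i,\tau_{m+1}\}$, $H=\sum_i1/t_i$, $\rho_i=n/(t_iH)$ and $\zeta_i=0$. Since $H\ge(m+1)/\tau_{m+1}$, we have $\rho_i\le n/(m+1)$. The sum in (7) is at most $n^2/(\sigma^2H)\le1/V^\sigma$. Lemma 6(b) applies.

**Case 6: $L\Delta V^\mu/K\ge\epsilon^2$.** Take $\rho=\rho^\circ$ and $\zeta_i=\frac\kappa2\sqrt{n/(m+1)}$ for $i\le m+1$. Give the other $\zeta_i$ the common value that makes the average zero. Their overall mean square is at most $\kappa^2/2$, because $m+1\le n/2$. The sum in (7) is at most $4n\tau_{m+1}/(\mu\kappa^2)=4/V^\mu$. Lemma 6(b) applies.

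If all six cases failed, (3), (4) and (12) would give $R\le(6+\sqrt2)\epsilon<8\epsilon\le R$, a contradiction. Each case gives $\mathcal E^*\ge\epsilon/(2\cdot10^{13})$, which proves (10). $\square$

The learning rate can also be optimized.

**Corollary 1.** Let

$$R^\circ=\min_{0\le m<n/2}\left\{\frac{2m\kappa^2}n+\frac{L\Delta}K+\sqrt{\frac{L\Delta V_m}K}+\Big(\frac{L\Delta D_m}{Wn\tau_{m+1}K}\Big)^{2/3}\right\}.$$

If $R^\circ\le\kappa^2/(640\beta^2)$, then $\inf_{\eta>0}\mathcal E^*\asymp\min\{R^\circ,L\Delta\}$.

*Proof.* For $A,C\ge0$ we have $\inf_\eta(\eta^2A^2+C/\eta)=3\cdot2^{-2/3}(AC)^{2/3}$, and $1<3\cdot2^{-2/3}<2$. So $R\ge R^\circ$ for every $\eta$, and $R\le2R^\circ$ for some $\eta$. Apply Theorem 2. $\square$

Since $R^\circ\to0$ as $K\to\infty$, the corollary applies to every parameter set once $K$ is large enough. Informally, a server that aims at error $\epsilon$ can ignore a fraction of order $\epsilon/\kappa^2$ of the agents. It should ignore the slowest, whose normalized updates are the noisiest, and the fastest, whose updates drift the most. Beyond this choice, learning the weights gains only a constant factor in the worst case.

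**Scope.** The two bounds are not claimed to match when $R>\kappa^2/(320\beta^2)$, and the constants are not optimized. The lower bounds concern the function class of Assumptions 1–3; the hard problems are not built from Markov games. Cases 1 and 2 use that the rule sees only the uploads $X_i^k$, so they do not cover rules with informative side signals such as exact losses. The arguments in Cases 3–6 hold whatever the rule knows.

## 4 EXTENDED RELATED WORK

**Weighted local updates.** The closest earlier analysis is FedNova (J. Wang et al., 2020). It introduced normalization by $\tau_i$, bounded the bias of other weights by a multiple of $\chi^2\kappa^2$, and showed that this bias can occur. Theorem 1 builds on that decomposition. Karimireddy et al. (2020) analyze a separate server step size, and Koloskova et al. (2020) allow relative noise. Z. Wang et al. (2026) replace bounded dissimilarity by lower-bounded local objectives, for uniform weights and equal step counts. Pasechnyuk-Vilensky & Takáč (2026) choose weights for unequal step counts by minimizing a one-round upper bound on convex problems. To our knowledge, no earlier work determines the best non-convex error over all weight rules for a given profile.

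**Lower bounds.** Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for convex local SGD with fixed averaging. Charles & Konečný (2021) and M. Wang (2026) quantify its fixed-point bias, chiefly on quadratics. Drori & Shamir (2020) prove non-convex lower bounds for single-machine SGD, including a class of adaptive step sizes. The untrimmed harmonic mean of the speeds appears in the optimal time complexity of Tyurin & Richtárik (2023), where dissimilarity is unrestricted.

Several tools used here are borrowed. Lemma 4 is a two-point argument (Le Cam, 1973). Lemma 3(a) rests on the classical non-uniqueness of iterative roots of a translation (Kuczma et al., 1990). Lemmas 5 and 6 use the zero-chain idea (Carmon et al., 2020) and Bernoulli masking (Arjevani et al., 2023). Here the mask acts on one linear coordinate that gates every link of the chain, which keeps all local objectives $L$-smooth.

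## 5 BASELINE METHODS

**FMRL-LA** (Zhang et al., 2024, Theorem 2) has a bound containing the term $4(D+E)$. With $\tau$ the largest step count, $x=\mu L\eta\tau\beta^2$ and $B=2L^2\eta^2\tau(2\mu+1+\tau)$, these constants are

$$D=\frac{(1-2x)\kappa^2}{(2x+4B\beta^2)(1+4\beta^2)},\qquad E=\frac{x\kappa^2/\beta^2}{2x+4B\beta^2}.$$

Their step-size condition implies $2x+4B\beta^2\le1$. Hence $4(D+E)\ge4\kappa^2/(5\beta^2)$ for all weights and all $K$.

For weights fixed before each round and $\eta$ small enough, apply Theorem 1 with $\gamma=\eta$, $p_i=1/n$ and $q_i=w_i\tau_i$. Then $Z=\sum_i(w_i-\frac1{n\tau_i})Y_i$, the vector in their weight-mismatch term $\bar A$. Apart from this term and $4\Delta/(\eta K)$, every term of (9) tends to zero with $\eta$.

**FedNova** (J. Wang et al., 2020) uses $w_i=\gamma/(\eta n\tau_i)$, which for $\gamma=\eta$ also minimizes $\bar A$. For $\mu=0$, and with $\gamma L$ and $\eta L\beta\tau_n$ below absolute constants, its bound has order

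$$\frac\Delta{\gamma K}+\frac{L\gamma\sigma^2}{n^2}\sum_i\frac1{\tau_i}+\frac{\eta^2L^2\sigma^2}n\sum_i(\tau_i-1)+\eta^2L^2\kappa^2\tau_n(\tau_n-1).$$

Whenever these weights are at most $W$, the term $m=0$ of (3) is already no larger, up to a constant. It also replaces the largest step count by a root mean square, and Theorem 2 imposes no separate condition on $\eta L\tau_n$. The next proposition shows that trimming improves the method itself, and not only its analysis.

**Proposition 1.** Let $L=\Delta=\kappa=\beta=W=1$, $\mu=0$, $K=n\ge3200$, $\tau_1=1$, and $\tau_2=\dots=\tau_n=\sigma^2=n^5$. For a suitable $\eta$, the weights (11) have worst-case error $O(1/n)$. For every $\eta$ and every deterministic sequence $\gamma_k\ge0$, the weights $w_i^k=\gamma_k/(\eta n\tau_i)$ have worst-case error at least $\frac12$.

*Proof.* With $m=1$ we have $V_1\le1/n$ and $D_1\le\sqrt2\,\tau_2$, so $R^\circ\le5/n$. Choose $\eta$ with $R\le2R^\circ$ and apply Theorem 2.

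For the second claim, suppose first that $\gamma_k\le1/n$ for all $k\le K-2$. Give every agent exact gradients of (13) with $G^2=\frac12$. The server advances by at most $G=1/(2G)$ in total, so $\mathcal E=\frac12$.

Otherwise $\gamma_k>1/n$ for some $k\le K-2$. Give every agent $y^2/2$, and add symmetric noise $\pm\sigma$ to agent 1 only. Then $\mathbb E(\bar\theta^{k+1})^2\ge\gamma_k^2\sigma^2/n^2\ge n$, so $\mathcal E\ge1$. $\square$

## REFERENCES

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

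M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

M. Kuczma, B. Choczewski, and R. Ger. *Iterative Functional Equations*. Cambridge University Press, 1990.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.

D. Pasechnyuk-Vilensky and M. Takáč. Heterogeneous-horizon exact-weight local SGD. arXiv:2604.24463, 2026.

K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

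A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

X. Xu, R. Li, Z. Zhao, and H. Zhang. The gradient convergence bound of federated multi-agent reinforcement learning with efficient communication. *IEEE Transactions on Wireless Communications*, 2023.

Y. Zhang, S. Wang, Z. Chen, X. Xu, S. Funiak, and J. Liu. Towards cost-efficient federated multi-agent RL with learnable aggregation. *PAKDD*, 2024.
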